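# Distinguishing level-1 phylogenetic networks when the reticulations are dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network-based Markov model, each site chooses one parent at every reticulation vertex, and these choices are assumed to be independent. We allow them any joint law in which each parent has positive probability. We work under the continuous-time Jukes–Cantor, Kimura 2-parameter and Kimura 3-parameter constraints, with positive rates. Among triangle-free level-1 semi-directed networks, we show that the network is identifiable at every parameter value, and we determine exactly which parameter values generate the same distribution. In particular, the inheritance probability at a reticulation of such a network is identifiable if and only if the choice made there is *not* independent of the other choices. Dependence can also orient triangles. Among level-1 networks with at least two reticulations and no triangle adjacent to another cycle, the joint law and the network, including the reticulation vertex of every triangle, are generically identifiable.

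**Keywords:** phylogenetic networks · identifiability · inheritance probabilities · group-based models

## 1 Introduction

A network-based Markov model generates a site of an alignment in two stages. First, one of the two edges entering each reticulation vertex is retained. We call this binary choice the *switch* of the reticulation, and the probabilities of its two values the *inheritance probabilities*. The site then evolves along the resulting tree. Gross and Long (2018) and Hollering and Sullivant (2021) studied identifiability for networks with one switch, under the Jukes–Cantor (JC), Kimura 2-parameter (K2P) and Kimura 3-parameter (K3P) constraints. For several switches the following is known.

**Theorem 1** (Gross et al. 2021; Brits et al. 2026). *Assume the JC, K2P or K3P constraints and independent switches. Triangle-free level-1 semi-directed networks with a fixed number of reticulations are generically identifiable. If all nontrivial eigenvalues and inheritance probabilities lie in $(0,1)$, then level-1 semi-directed networks are identifiable at every parameter value, up to the placement of reticulation vertices in triangles.*

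Related results cover level-2 networks (Englander et al. 2025) and equivariant models (Casanellas et al. 2026). The model with independent switches has two known limitations. The inheritance probabilities can be absorbed into the edge parameters, so they are not identifiable (Gross et al. 2024; Currie et al. 2026). Also, the reticulation vertex of a three-leaf JC triangle is not generically identifiable, even with the help of inequalities (Currie et al. 2026, Theorem 3.5).

Independence becomes an assumption at the step taken by Gross et al. (2021), from one reticulation to several, and there is reason to doubt it. Schumer et al. (2018) found that separately formed hybrid populations tend to retain ancestry from the minor parent in regions of high recombination. If a genome has two classes of sites, and the inheritance probabilities at two reticulations both differ between the classes, then the two switches of a random site are correlated, even if they are independent within each class.

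We therefore ask what can be identified when the switches have an arbitrary joint law. Cut-edges no longer give conditional independence, and general mixtures of K3P trees can be ambiguous about the tree (Štefankovič and Vigoda 2007), so one might expect to lose information. For triangle-free level-1 networks, it turns out that one only gains.

Call a switch *free* if it is independent of the vector of all the other switches. The *reduced parameters*, defined in Section 2.3, are the transition matrices on edges not incident to a reticulation vertex, together with the usual products that absorb the inheritance probabilities. In both of our theorems, transition matrices come from continuous-time processes with positive rates, and inheritance probabilities lie in $(0,1)$. The networks being compared may have different numbers of reticulations.

**Theorem 2.** *Let $N$ and $N'$ be triangle-free level-1 semi-directed networks on the same leaves, with JC, K2P or K3P parameters and arbitrary switch laws. They generate the same distribution if and only if*

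1. *$N=N'$;*
2. *the reduced parameters agree; and*
3. *the same switches are free, and the remaining switches have the same joint law.*

*In particular, an inheritance probability is determined by the distribution if and only if its switch is not free.*

No genericity is assumed here, and switches may be perfectly correlated. One consequence is that the site pattern distribution reveals whether the independence assumption holds.

We say that a network has *isolated triangles* if no edge joins a triangle to another cycle.

**Theorem 3.** *Let $N$ be a level-1 semi-directed network with isolated triangles and at least two reticulations. Under the JC, K2P or K3P constraints, the following holds for all edge parameters and switch laws outside a set of measure zero. If a level-1 network $N'$ with isolated triangles generates the same distribution for some choice of parameters, then $N'=N$, and the switch laws and reduced parameters agree.*

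Thus generic dependence removes both limitations for these networks. The hypothesis on triangles cannot simply be dropped (Proposition 1). Our theorems do not contain the result of Brits et al., which allows arbitrary triangles and a larger set of Kimura matrices.

Several of our tools have precedents. Flattening ranks are used for tree mixtures by Rhodes and Sullivant (2012) and for networks by Casanellas et al. (2026). Lemma 3 is a version of the three-leaf tests of Englander et al. (2025) and Brits et al. (2026), and the induction along common splits follows Gross et al. (2021). To deal with dependence, we construct linear combinations of site patterns that cancel the switches in a chosen part of the network.

Section 2 defines the model. Section 3 treats single blobs, and Section 4 recovers the splits. We prove Theorem 2 in Section 5 and Theorem 3 in Section 6.

## 2 Preliminaries

### 2.1 Graph theory terminology

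A *network* is a binary level-1 semi-directed network without parallel edges, as in Gross et al. (2021), on a leaf set $X$ with $|X|\ge3$. Its cycles are vertex-disjoint, and each contains one reticulation vertex and its two reticulation edges. **Except in Proposition 1, all networks have isolated triangles.** This includes all triangle-free networks.

A *blob* is a cycle or an internal vertex on no cycle. A blob of the second kind is *trivial*. Contracting the cycles gives the *tree of blobs*.

Deleting a cut-edge leaves two components, whose leaf sets are called *sides*. The *head* of a side $U$ is the endpoint of the cut-edge in the component of $U$. A blob *lies in* $U$ if it belongs to that component. The *sides of a blob* $K$ are the sides that are cut off by the edges leaving $K$. If $|U|\ge 2$, the *children* of $U$ are the sides of its head blob that are contained in $U$. Such a side is *pendant* if its children are singletons.

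The side of a cycle at its reticulation vertex is its *hybrid side*. All other sides of a blob are *ordinary*. A side is *blocked* if its head is a reticulation vertex, and *low* if none of its subsets is a blocked side. A leaf of $U$ is *direct* if it is joined to the head of $U$ by a path containing no reticulation vertex.

**Observation 1.**

1. *No two blocked sides are disjoint. Hence hybrid sides are unblocked, and a blob has at most one blocked side.*
2. *Every cycle has at least two unblocked ordinary sides, and every unblocked side has a direct leaf.*
3. *Some blob has only low sides.*

*Proof.* In any rooting, the root lies in the component of every blocked side. This gives (1).

An isolated triangle has no blocked side, and a longer cycle has at least three ordinary sides. This gives the first part of (2). For the same reasons, an unblocked side with at least two leaves has an unblocked child that is ordinary for its head blob. The second part follows by induction.

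For (3), take the head cycle of a minimal blocked side, or any blob if there is no cycle. ∎

### 2.2 Markov models with dependent reticulations

Let $G=\mathbb Z_2\times\mathbb Z_2$. The letters $g,h,k$ denote its three nonzero elements in some order. The root distribution is uniform, and each edge $e$ carries the exponential of a K3P rate matrix with positive off-diagonal entries. Equivalently, its vector $a^e$ of eigenvalues lies in
$$\mathcal A=\{a\in\mathbb R_{>0}^G:\ a_0=1,\ \ a_g>a_ha_k\text{ for every }g\neq0\}.$$
These inequalities imply $a_g<1$, and $\mathcal A$ is closed under coordinatewise products. Under K2P two specified nontrivial coordinates are equal, and under JC all three are.

Each cycle $C$ has reticulation edges $e^0_C,e^1_C$ and a switch $\sigma_C\in\{0,1\}$ indicating which one is retained. The vector $\sigma=(\sigma_C)$ may have any law $\mu$ such that
$$\delta_C=\mathbb P(\sigma_C=0)\in(0,1)\quad\text{for every }C.$$
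Let $T_\sigma$ be the resulting tree, with vertices of degree two left in place.

A *labelling* of a set of leaves assigns an element of $G$ to each leaf, and its *total* is the sum of the labels. By the Fourier transform (Evans and Speed 1993), the site pattern distribution is equivalent to the numbers
$$q_\omega=\mathbb E\prod_{e\in T_\sigma}a^e_{\omega(e)}.\tag{1}$$
Here $\omega$ ranges over the labellings of $X$ with total $0$, and $\omega(e)$ is the total on either side of $e$ in $T_\sigma$. Marginalizing a leaf amounts to labelling it $0$, and leaves that we do not mention always have label $0$.

The *weight* of a labelling of a side $U$ is the product of the factors in (1) over the component of $U$ and its cut-edge. It depends only on the switches of cycles lying in $U$. We extend weights and $q$ multilinearly to formal linear combinations of labellings of disjoint sides.

For disjoint $A,B\subseteq X$, consider the matrix of coordinates $q_\omega$ whose rows and columns are indexed by the labellings of $A$ and of $B$ with total $0$. We write $\operatorname{rk}(A|B)$ for its rank.

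**Observation 2.**

1. *Let $U$ be a side with unblocked children, and let $A$ consist of one direct leaf of each child. Then $\operatorname{rk}(A|X\setminus U)\le2$. This applies in particular when $A=U$ is pendant.*
2. *Let $y$ be a direct leaf of a side $U$, with $|X\setminus U|\ge2$. The marginal distribution on $(X\setminus U)\cup\{y\}$ is generated by the network in which $U$ is contracted to the leaf $y$.*

*Proof.* In (1), the weight of a row is a function of at most one switch. In (2), give the new pendant edge the product of the vectors along the path that it replaces, and use the marginal law of the remaining switches. ∎

### 2.3 Reduced parameters

List the sides of a cycle $C$ in cyclic order as $S_0,\dots,S_m$, where $S_0$ is the hybrid side and $e^0_C$ starts at the vertex where $S_1$ is attached. For $1\le j<m$, let $b^j$ be the vector on the cycle edge between $S_j$ and $S_{j+1}$. Let $e$ be the cut-edge at the reticulation vertex. For $i\in\{0,1\}$ and $g\ne0$, put
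$$\lambda^i_g=\mathbb P(\sigma_C=i)\,a^{e^i_C}_g\,a^e_g,\qquad Z^i_C=\frac{\mathbf 1\{\sigma_C=i\}}{\mathbb P(\sigma_C=i)}.$$
The *reduced parameters* are the numbers $\lambda^i_g$ of all cycles and the vectors of all edges not incident to a reticulation vertex.

Suppose that $S_j$ has total $t_j$, and write $s_j=t_1+\dots+t_j$. The cycle and the edge $e$ together contribute to (1) the factor
$$\begin{cases}\displaystyle\prod_j b^j_{s_j}&\text{if }t_0=0,\\[2mm] \displaystyle\lambda^0_gZ^0_C\prod_j b^j_{s_j+g}+\lambda^1_gZ^1_C\prod_j b^j_{s_j}&\text{if }t_0=g\neq0.\end{cases}\tag{2}$$
Hence $q_\omega=\mathbb E[P_\omega]$, where $P_\omega$ is a polynomial in the $Z^i_C$ whose coefficients depend only on the reduced parameters.

For a direct leaf $y$ of a side of a blob $K$, let $\alpha^{K,y}$ be the product of the edge vectors along the path from $K$ to $y$. If the side is the hybrid side of $K$, we omit the first edge, since it is included in $\lambda$. When two models are compared, primes refer to the second.

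## 3 Distinguishability of single blobs

For $u\in\mathcal A$ and $g\ne0$, define $\rho^g_u(s)=u_{s+g}/u_s$. We drop the superscript when $g$ is fixed. Call a function $\phi:G\to\mathbb R$ *balanced* if $\phi(0)\phi(g)=\phi(h)\phi(k)$.

**Lemma 1.**

1. *We have $\rho_u(s)\rho_u(s+g)=1$. The function $\rho_u$ has its unique maximum at $g$ and its unique minimum at $0$.*
2. *The function $c_0\rho_u+c_1$ is balanced if and only if $c_0c_1=0$.*
3. *If $c$ is a convex combination of vectors in $\mathcal A$, the matrix $(c_{s+t})_{s,t\in G}$ is nonsingular.*

*Proof.* Part (1) follows from $u_g<u_k/u_h<1/u_g$. In (2), the difference of the two products is
$$c_0c_1\bigl(\rho_u(0)+\rho_u(g)-\rho_u(h)-\rho_u(k)\bigr).$$
The bracket is positive by (1), since $x+1/x$ is increasing for $x\ge1$. In (3), the eigenvalues are four times the entries in a row of the averaged transition matrix, and these are positive. ∎

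The next lemma allows us to treat any side as a single leaf that is unaffected by the switches.

**Lemma 2.** *For every side $U$ and $t\in G$, some linear combination of labellings of $U$ with total $t$ has weight identically $1$.*

*Proof.* For $t=0$, use the zero labelling. If $U$ is unblocked, place $t$ on a direct leaf and rescale.

Suppose that $t\ne0$ and that $U$ is blocked, with head cycle $C$. Placing $t$ on a direct leaf $y$ of an ordinary side $S_i$ of $C$ gives the weight
$$\alpha^{C,y}_t\Bigl(\lambda^0_tZ^0_C\prod_{j<i}b^j_t+\lambda^1_tZ^1_C\prod_{j\ge i}b^j_t\Bigr).\tag{3}$$
The ratio of the two coefficients is strictly monotone in $i$. By Observation 1, two values of $i$ are available. The resulting weights span $Z^0_C$ and $Z^1_C$, and therefore also $\delta_CZ^0_C+(1-\delta_C)Z^1_C=1$. ∎

We call these combinations *filters*. They depend on the model for which they were constructed, and need not have constant weight in a second model.

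**Lemma 3.** *Apply filters with totals $t_0,t_i,t_j$ summing to $0$ to the hybrid side and two ordinary sides of a cycle. The resulting array $Q(t_0,t_i,t_j)$ is not a product of three functions of one variable.*

*Proof.* Assume $i<j$ and let $u=b^i\cdots b^{j-1}$. By (2), $Q(0,s,s)=u_s$ and
$$\frac{Q(g,s,s+g)}{Q(0,s,s)}=c_0\rho_u(s)+c_1,\qquad c_0,c_1>0.$$
This function is not balanced. For a product array with third factor $\gamma$, it would be a multiple of $\gamma_{s+g}/\gamma_s$, which is balanced. ∎

**Lemma 4.** *Suppose that $N$ and $N'$ generate the same distribution. Let $K$ and $K'$ be blobs of $N$ and $N'$ with the same sides, all but at most one of which are singletons. Then $K$ and $K'$ are both trivial, both triangles, or cycles with the same hybrid side.*

*Proof.* Suppose not. After exchanging the networks if necessary, $K$ is a cycle and we can choose three sides that include its hybrid side and are all ordinary for $K'$. Apply the filters of $N$ to these sides, and evaluate the resulting array in $N'$.

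The blob $K'$ contributes a constant factor for each of three paths meeting at a vertex. Each singleton contributes a constant depending on its own label. The remaining side, if used, contributes a random variable depending only on its own total. The expectation is thus a product array, contrary to Lemma 3. ∎

**Lemma 5.** *Let $A$ and $B$ be disjoint sets of leaves. Suppose that $B$ contains two ordinary sides of a cycle $C$, and that $A$ meets both the hybrid side and another side of $C$. Then $\operatorname{rk}(A|B)\ge3$.*

*Proof.* Choose leaves $x,x'\in A$ in the two sides met by $A$. For row $t\in G$, label both of them $t$. For column $s\in G$, apply filters with total $s$ to the two sides in $B$. The resulting $4\times4$ matrix has rank at most $\operatorname{rk}(A|B)$.

Let $u$ be the product of the vectors on the arc of $C$ that joins the two sides in $B$ and avoids the reticulation vertex. Let $p$ be the product along the path from $x$ to $x'$ in $T_\sigma$. Let $o$ be the product along the edges common to this path and the arc. After column $s$ is divided by $u_s$, row $0$ is constant equal to $1$, and row $g$ is
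$$s\longmapsto\mathbb E\bigl[(p_g/o_g)\,\rho^g_o(s)\bigr].$$
If there are no common edges, then $\rho^g_o\equiv1$. For at least one value of $\sigma_C$ there are common edges, and then $o\in\mathcal A$. By Lemma 1, row $g$ has its unique maximum at $s=g$.

If the rank were at most two, all rows would have the form $c+c'\phi$ for one function $\phi$. Their unique maxima could then occupy at most two positions. They occupy three. ∎

## 4 Splits of triangle-free level-1 networks

We next show that no switch law can produce low rank at a false split.

**Lemma 6.** *Let $N$ be triangle-free, and let $A|B$ be a partition of $X$ into nonempty sets. If $\operatorname{rk}(A|B)\le2$, then $A$ is a side of $N$.*

*Proof.* Suppose that $A$ is not a side. Regard $A$ and $B$ as colours, and call a side *mixed* if it has leaves of both colours. Every cut-edge has at least one mixed side. We show that the rank is at least three.

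Assume first that every cut-edge has exactly one mixed side. Direct each edge of the tree of blobs towards its mixed side, and let $K$ be a sink. Then $K$ is a blob with no mixed side. Each colour occurs on at least two of its sides, since $A$ is not a side. So $K$ is a cycle, and Lemma 5 applies, possibly with the colours exchanged.

Otherwise, there are two disjoint minimal mixed sides $U_1$ and $U_2$. Let $K$ be the head blob of $U_1$. The children of $U_1$ are not mixed, both colours occur among them, and $X\setminus U_1$ is mixed. If $K$ is a cycle, there are two possibilities.

- The hybrid side is $X\setminus U_1$. There are at least three children, so two have one colour and a third has the other. Lemma 5 applies.
- The hybrid side is a child, say of colour $A$. If two ordinary children have colour $B$, then Lemma 5 applies. If not, there are ordinary children of both colours, because there are at least two ordinary children.

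The same holds for $U_2$. We may therefore assume that both $U_i$ are unblocked and have ordinary children of both colours. This is automatic when the head blob is trivial.

In each $U_i$, apply a filter with total $t$ to an ordinary child of colour $A$, and one with total $s$ to an ordinary child of colour $B$. Neither head blob contributes a random factor. The resulting matrix has entries $\beta_t\gamma_sc_{s+t}$, where $\beta,\gamma$ are positive and $c$ is the expected product of the vectors along the path joining the two pairs. By Lemma 1(3), it has rank four. ∎

Call two networks *similar* if they have the same sides, corresponding blobs are both trivial or both cycles, and corresponding cycles have the same hybrid side. Similar networks have the same direct leaves. They can differ only in the order of the ordinary sides around their cycles.

**Lemma 7.** *Triangle-free networks that generate the same distribution are similar.*

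*Proof.* A pendant side $A$ of $N$ is a side of $N'$, by Observation 2 and Lemma 6. It contains a pendant side of $N'$, which is in turn a side of $N$ and so equals $A$. Thus the networks have the same pendant sides. By Lemma 4, their head blobs are both trivial or have the same hybrid side.

We now use induction on $|X|$. If $N$ has one blob, then the complement of any leaf is pendant, and we are done. Otherwise, Observation 1(3) gives a low pendant side $A$ with $|X\setminus A|\ge2$. It has the same direct leaves in both networks. Contract it to one of them and apply the induction hypothesis. ∎

## 5 Identifiability of triangle-free level-1 networks

Two choices of parameters on a network *agree at a blob* $K$ if they give the same values to:

- the vectors $\alpha^{K,y}$, for all direct leaves $y$ of ordinary sides of $K$;
- when $K$ is a cycle, its vectors $b^j$ and the numbers $\alpha^{K,x}_g\lambda^i_g$, for some direct leaf $x$ of its hybrid side.

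**Lemma 8.** *Similar networks that generate the same distribution are equal, and their parameters agree at every blob that is not a triangle.*

*Proof.* We use two elementary facts.

(a) An array $Q=\pi^1_{t_1}\pi^2_{t_2}\pi^3_{t_3}$ on triples with sum $0$, with positive factors and $\pi^i_0=1$, determines its factors. Indeed, $(\pi^1_t)^2=Q(t,t,0)Q(t,0,t)/Q(0,t,t)$.

(b) If $f_1(t_1)+f_2(t_2)+f_3(t_3)=0$ whenever $t_1+t_2+t_3=g$ and $t_3\ne0$, then $f_1$ and $f_2$ are constant. Indeed, summing over $t_1$ shows that $f_3$ is constant on the nonzero elements. Fixing $t_1$ then shows that $f_2$ is constant on every three-element subset of $G$, and likewise for $f_1$.

At a trivial blob, choose a direct leaf in each unblocked side, and any leaf in the blocked side if there is one. Their marginal is a product array, so (a) gives agreement.

Now let $C$ be a cycle with sides $S_0,\dots,S_m$, where $m\ge3$. We use induction on $|X\setminus S_0|$.

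*Choice of labellings.* To give an unblocked side total $t$, place $t$ on a direct leaf, chosen arbitrarily. Let $x$ be the leaf chosen in $S_0$.

If $C$ has a blocked side, its head cycle $D$ is not a triangle, and the induction hypothesis applies to $D$. Let $z$ be the corresponding direct leaf of the hybrid side of $D$. After multiplication by $\alpha^{D,z}_t$, the coefficients in (3) for $D$ are the same in the two models. So for each $t\ne0$ there is one linear combination of labellings whose weight, in either model, is that model's value of
$$Y/\alpha^{D,z}_t,\qquad Y=\tfrac12(Z^0_D+Z^1_D).$$
We use this combination for the blocked side, and the zero labelling when $t=0$. Note that $Y>0$ and $\mathbb EY=1$.

Fix $1\le i<j<l\le m$, and give all other ordinary sides total $0$. Put $u=b^i\cdots b^{j-1}$ and $v=b^j\cdots b^{l-1}$. For $t_0=0$, we obtain the array $\pi^i_{t_i}\pi^j_{t_j}\pi^l_{t_l}$, where $\pi^i/u$, $\pi^j$ and $\pi^l/v$ are the expected weights of the three sides. By (a), the vectors $\pi$ are the same in both models.

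For $t_0=g$, divide the array by $\pi^i_{t_i}\pi^j_{t_j}\pi^l_{t_l}$. By (2), the result is
$$\theta_0c_0\,\rho_u(t_i)+\theta_1c_1\,\rho_v(t_l),\qquad t_i+t_j+t_l=g,\tag{4}$$
where
$$c_0=\alpha^{C,x}_g\lambda^0_g\prod_{n<i}b^n_g,\qquad c_1=\alpha^{C,x}_g\lambda^1_g\prod_{n\ge l}b^n_g.$$
If the blocked side has nonzero total, then $\theta_0=\mathbb E[YZ^0_C]$ and $\theta_1=\mathbb E[YZ^1_C]$, and both are positive. Otherwise $\theta_0=\theta_1=1$.

*Mark* the blocked side if it is one of $S_i,S_j,S_l$, and otherwise mark any one of them. On the triples whose marked coordinate is nonzero, (4) has the form $\Phi(t_i)+\Psi(t_l)$, with $\Phi$ and $\Psi$ positive multiples of $\rho_u$ and $\rho_v$.

*The order of the sides.* Suppose that the middle one of the three sides in $N'$ is $S_i$. The case of $S_l$ is symmetric. Then, on these triples,
$$\Phi(t_i)+\Psi(t_l)=\Phi'(t_j)+\Psi'(t_l).$$
One of $S_i,S_j$ is unmarked, so (b) makes $\Phi$ or $\Phi'$ constant, a contradiction. Thus the two orders agree up to reversal, and we index the sides in the same way in both networks.

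*The parameters.* By symmetry, assume that $S_l$ is unmarked. By (b), $\Psi=\Psi'+c$ for a constant $c$. Since $\Psi$ is balanced, Lemma 1(2) gives $c=0$. It follows that $\Phi=\Phi'$ on the nonzero elements of $G$. Now
$$v_g^2=\frac{\Psi(0)}{\Psi(g)},\qquad u_g^2=\frac{\Phi(h)\Phi(k)}{\Phi(g)^2}.$$
As $g$ was arbitrary, $u=u'$ and $v=v'$.

On the triples whose marked coordinate is zero, the functions $\rho_u(t_i)$ and $\rho_v(t_l)$ are linearly independent. If $S_i$ or $S_l$ is marked, exactly one of them is constant. If $S_j$ is marked, they are positive functions with different maximizers. Hence (4) gives $c_0=c_0'$ and $c_1=c_1'$. Taking $i=1$, $l=m$ and all intermediate $j$ proves agreement at $C$. ∎

**Lemma 9.** *Parameters that agree at every blob have the same reduced parameters.*

*Proof.* The vectors $b^j$ agree by definition. Let $e$ be a cut-edge not incident to a reticulation vertex, let $K$ be a blob at one end, and let $y$ be a direct leaf of the side of $K$ at $e$. If $e$ ends at $y$, then $a^e=\alpha^{K,y}$. Otherwise $e$ ends at a blob $L$, and $\alpha^{K,y}$ is the product of $a^e$, $\alpha^{L,y}$ and some vectors $b^j$ of $L$. In either case $a^e$ agrees. Hence all vectors $\alpha^{K,x}$ agree, and so do the $\lambda^i_g$. ∎

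It remains to recover the switch law. We now regard the $Z^i_C$ as indeterminates. A *switch monomial* is a product $\prod_CY_C$ with $Y_C\in\{1,Z^0_C,Z^1_C\}$.

**Lemma 10.** *If $N$ is triangle-free, the polynomials $P_\omega$ span all switch monomials. If $N$ has isolated triangles, the same holds for generic edge parameters.*

*Proof.* Let $U$ be a low side and $t\in G$. We claim that the factors of $P_\omega$ coming from the component of $U$, over the labellings of $U$ with total $t$, span all switch monomials of the cycles in $U$. We allow an exception when $t=0$ and the head blob is a triangle.

We use induction on $|U|$, singletons being immediate. If the head blob is trivial, write $t$ as a sum of two nonzero elements and assign these to the children.

If the head blob is a cycle, no child has a triangle as its head blob, so the claim holds for the children at all totals. It then suffices to show that the expressions (2) span $1,Z^0,Z^1$ when the ordinary side $X\setminus U$ has total $t$. Taking $t_0=0$ gives $1$. So we need two expressions with different ratios between the coefficients of $Z^0$ and $Z^1$.

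Suppose that the cycle has length at least four. Fix $t_0=g\notin\{0,t\}$. Give two ordinary children $S_i,S_j$, with $i<j$, the totals $s$ and $s+g+t$. If $X\setminus U$ is not between them, the ratio is a multiple of a translate of some $\rho_u$, so it varies with $s$. Otherwise it is a multiple of
$$R(s)=\rho_u(s)\rho_v(s+t),\qquad u,v\in\mathcal A.$$
By Lemma 1 and $t\ne g$, we have $R(0)R(t)=\rho_{uv}(0)\rho_{uv}(t)<1$, while $R(g)R(t+g)$ is the reciprocal. So $R$ is not constant.

Suppose that the cycle is a triangle and $t\ne0$, and name its sides so that $S_1=X\setminus U$. The choices $t_0=t$ and $t_0=g\ne t$ give the ratios
$$\frac{\lambda^0_t}{\lambda^1_t}\cdot\frac1{b^1_t}\qquad\text{and}\qquad\frac{\lambda^0_g}{\lambda^1_g}\cdot\frac{b^1_{t+g}}{b^1_t}.$$
These differ at every JC point, and hence generically under each of the three constraints. This proves the claim.

If $N$ is a tree, the lemma is trivial. Otherwise the proof of Observation 1(3) gives a cycle with only low sides. The claim holds for each of these sides at all totals, and the same calculation at this cycle finishes the proof. ∎

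*Proof of Theorem 2.* Suppose that the distributions are equal. Lemmas 7, 8 and 9 give (1) and (2). By Lemma 10, every switch monomial has the same expectation in both models. That is, for every set $\mathcal S$ of cycles and every $\tau\in\{0,1\}^{\mathcal S}$, the models have the same value of
$$M(\tau)=\frac{\mathbb P(\sigma_{\mathcal S}=\tau)}{\prod_{D\in\mathcal S}\mathbb P(\sigma_D=\tau_D)}.$$

Fix $C$, let $\mathcal S$ consist of all other cycles, and write $M(\tau,i)$ for the value obtained by adjoining $\sigma_C=i$. The switch $\sigma_C$ is free exactly when $M(\tau,0)=M(\tau,1)$ for all $\tau$. So the same switches are free in both models. We always have $M(\tau)=\delta_CM(\tau,0)+(1-\delta_C)M(\tau,1)$. If $\sigma_C$ is not free, then for a suitable $\tau$,
$$\delta_C=\frac{M(\tau)-M(\tau,1)}{M(\tau,0)-M(\tau,1)}.\tag{5}$$
The marginals of the non-free switches therefore agree. Together with $M$, they determine the joint law of these switches. This proves (3).

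Conversely, the free switches are jointly independent of one another and of the rest, so they cancel from every $M(\tau)$. Hence (3) determines all the $M(\tau)$. With (1) and (2), these determine $q_\omega=\mathbb E[P_\omega]$.

Finally, let $\sigma_C$ be free. Replace $\delta_C$ by a nearby value $\delta'$, keeping the switch free. Multiply the nontrivial eigenvalues on $e^0_C$ by $\delta_C/\delta'$ and those on $e^1_C$ by $(1-\delta_C)/(1-\delta')$. The new vectors lie in $\mathcal A$ and satisfy the same constraints, and (1)–(3) hold. So $\delta_C$ is not determined. ∎

## 6 Identifiability of networks with isolated triangles

Fix a nonzero element of $G$. The *path weight* $f_{xy}$ between two vertices is the product of the corresponding eigenvalues along their path in $T_\sigma$, viewed as a function of $\sigma$. We impose the following conditions on the parameters of $N$.

- **(G1)** Paths with different edge sets have different weights, no switch is free, and the conclusion of Lemma 10 holds.
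- **(G2)** If $A,B$ are disjoint and nonempty and $\operatorname{rk}(A|B)\le2$, then every $T_\sigma$ has an edge separating $A$ from $B$.
- **(G3)** Let each of $f_1,\dots,f_4$ be a path weight, a switch, or the constant $1$. If $(f_1,f_2)$ and $(f_3,f_4)$ are linearly independent pairs depending on disjoint sets of switches, then the matrix $(\mathbb E[f_if_j])_{i=1,2;\,j=3,4}$ is nonsingular.

**Lemma 11.** *If $N$ has at least two reticulations, (G1)–(G3) hold outside a set of measure zero.*

*Proof.* This is clear for (G1). For the other conditions, fix the edge parameters. It suffices to show that each of finitely many determinants is nonzero at some law $\mu$ in the closed simplex.

For (G2), suppose that no edge of $T_\sigma$ separates $A$ from $B$. Since the degrees are at most three, the subtrees spanned by $A$ and $B$ share an edge. So a path between two leaves of $A$ shares an edge with a path between two leaves of $B$. At the point mass on $\sigma$, these four leaves give a nonsingular $4\times4$ submatrix, by Lemma 1(3).

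For (G3), choose two switch vectors on which both pairs have nonzero determinant. This is possible because the pairs depend on disjoint sets of switches. Under the uniform law on these two vectors, the determinant in (G3) is one quarter of the product of those determinants. ∎

**Observation 3.** *Assume (G1). If a cycle $D$ lies in a side $U$ of a trivial blob $L$, then $f_{Lp}$ and $f_{Lp'}$ are linearly independent for some $p,p'\in U$.*

*Proof.* Choose $p,p'$ in different sides of $D$ contained in $U$, using the hybrid side if it is one of these. If it is, changing $\sigma_D$ changes exactly one of the two weights. If it is not, changing $\sigma_D$ changes their ratio, as in (3). ∎

In the next three lemmas, $N$ has at least two reticulations and satisfies (G1)–(G3), and $N'$ generates the same distribution. We assume no genericity for $N'$. Let $K_0$ be a blob of $N'$ with only low sides.

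**Lemma 12.** *Every side of $N'$ is a side of $N$.*

*Proof.* By taking complements, it suffices to treat the sides $U$ contained in a side of $K_0$. We use induction on $|U|$, singletons being immediate. The children of $U$ are sides of $N$, so they give splits of every $T_\sigma$. Let $A$ consist of one direct leaf of each child, taken in $N'$.

By Observation 2 and (G2), each $T_\sigma$ has an edge separating $A$ from $X\setminus U$. Since $|A|\ge2$, compatibility of splits places each child entirely on the same side of this edge as $A$. Thus $U|X\setminus U$ is a split of every $T_\sigma$.

Such a split comes from a cut-edge of $N$. Indeed, up to reversing a cycle $C$, any other split of a tree $T_\sigma$ has a part $S_0\cup\dots\cup S_j$ with $1\le j\le m-2$. This is incompatible with the split having a part $S_0\cup S_m$, which occurs when $\sigma_C=1$. ∎

**Lemma 13.** *If a triangle $K$ of $N$ and a triangle $K'$ of $N'$ have the same sides, then they have the same hybrid side.*

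*Proof.* Let $S_0$ be the hybrid side of $K'$, and let $y_1,y_2$ be direct leaves of $S_1,S_2$ in $N'$. Suppose that $S_0$ is ordinary for $K$. Then every path from $S_1$ to $S_2$ in a tree $T_\sigma$ of $N$ uses a reticulation edge of $K$. Let $D$ be another cycle of $N$.

First suppose that $D$ lies in $S_0$. The head blob of $S_0$ is trivial, so the cut-edge at the reticulation vertex of $D$ separates two leaves $p,p'\in S_0$. By (G1) and (G3), $f_{y_1y_2}$ and $f_{pp'}$ have nonzero covariance in $N$. These paths are disjoint in both networks, so their covariance is determined by $q$. But $f_{y_1y_2}$ is constant in $N'$, a contradiction.

By symmetry, we may now assume that $D$ lies in $S_1$. In both networks, the head of $S_1$ is a trivial blob $L$. By Lemma 12, it has the same children $U_1,U_2$ in both.

We claim that a child $U$ that is blocked in $N'$ contains a cycle of $N$. Apply Lemma 3 to its head cycle in $N'$, using two unblocked ordinary sides. The filters on these two sides each involve a single leaf. If no cycle of $N$ lay in $U$, the array evaluated in $N$ would be a product. This proves the claim.

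At most one child is blocked in $N'$. We can therefore name the children so that $U_1$ is unblocked in $N'$ and a cycle of $N$ lies in $U_2$. Let $z$ be a direct leaf of $U_1$ in $N'$, and take $p,p'\in U_2$ from Observation 3. The entries of
$$\begin{pmatrix}\mathbb E[f_{zL}f_{Lp}]&\mathbb E[f_{zL}f_{Lp'}]\\ \mathbb E[f_{y_2L}f_{Lp}]&\mathbb E[f_{y_2L}f_{Lp'}]\end{pmatrix}$$
are coordinates of $q$. In $N'$, both $f_{zL}$ and $f_{y_2L}$ are constant, so the matrix is singular. In $N$, only the second of them depends on $\sigma_K$, so the matrix is nonsingular by (G3). This is a contradiction. ∎

**Lemma 14.** *The networks $N$ and $N'$ are similar.*

*Proof.* We match the blobs $K'$ of $N'$ with blobs of $N$, in order of decreasing distance from $K_0$. Let $B$ be the side of $K'$ in which $K_0$ lies, or any side if $K'=K_0$. The other sides of $K'$ are low, and their blobs have already been matched. Contract each of them to a direct leaf in both networks, and let $A$ be the set of these leaves.

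By Lemma 12, $A$ is a side of the contracted $N$, so it contains a pendant side $A_1$ of that network. The rank of $A_1$ against its complement is at most two. If $A_1\ne A$, then $K'$ has at least two sides in $A_1$ and at least two in its complement, contrary to Lemma 5. Hence $A$ is pendant in both contracted networks.

By Lemma 4, its head blobs are both trivial, both triangles, or cycles with the same hybrid side. In the case of triangles, apply Lemma 13 to the original networks. ∎

*Proof of Theorem 3.* By Lemma 11, we may assume (G1)–(G3). Lemmas 14 and 8 give $N=N'$ and agreement at every blob other than a triangle.

Let $K$ be a triangle. Another cycle lies in one of its sides $S$, whose head is a trivial blob $L$. Name the children of $S$ so that $U_1$ is unblocked and a cycle lies in $U_2$. Choose direct leaves $x,y_1,y_2$ of $S_0,S_1,S_2$, with the one in $S$ being a direct leaf $z$ of $U_1$. Take $p,p'\in U_2$ from Observation 3.

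Let $g_*$ be the element used to define path weights. Replacing the label $t$ at $z$ by $t+g_*$, and labelling $p$ by $g_*$, multiplies the weight of $S$ by
$$f_{Lp}\,\alpha^{L,z}_{t+g_*}/\alpha^{L,z}_t.$$
The vector $\alpha^{L,z}$ agrees in the two models. So we can insert any of the factors $f\in\{1,f_{Lp},f_{Lp'}\}$ into the expectation for a labelling of $x,y_1,y_2$, and obtain equal numbers in both models.

Write $u=b^1$ and $\beta=\alpha^{K,y_2}$. Use the labelling $(g,s,s+g)$, and divide by the coordinate of the labelling $(0,s,s)$, which is $\alpha^{K,y_1}_s\beta_su_s$. By (2), the functions
$$s\longmapsto\alpha^{K,x}_g\,\rho_\beta(s)\Bigl(\lambda^0_g\,\mathbb E[fZ^0_K]\,\rho_u(s)+\lambda^1_g\,\mathbb E[fZ^1_K]\Bigr)\tag{6}$$
agree in the two models. Apply (G3) to $(1,\sigma_K)$ and $(f_{Lp},f_{Lp'})$. It shows that these functions span the plane generated by $\rho_{\beta u}$ and $\rho_\beta$. This plane is therefore the same in both models.

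Multiplication by $\rho_\beta$ does not affect balance. By Lemma 1(2), the balanced functions in the plane form exactly the two lines through $\rho_{\beta u}$ and $\rho_\beta$. On these lines, the ratio of the values at $0$ and $g$ is $(\beta_gu_g)^2$ and $\beta_g^2$, respectively, and the first number is smaller. This determines $\beta_g$ and $u_g$ for every $g$, and hence $\alpha^{K,y_1}$. Taking $f=1$ in (6) then determines $\alpha^{K,x}_g\lambda^i_g$.

The head of each side of $K$ is a leaf or a trivial blob, where we already have agreement. So agreement for $y_1,y_2$ extends to all direct leaves of $S_1,S_2$, and the parameters agree at $K$.

By Lemma 9, the reduced parameters agree. By (G1), the numbers $M(\tau)$ agree and no switch is free. Equation (5) now determines every $\delta_C$, and hence $\mu$. ∎

With a single reticulation there can be no dependence, and the conclusion of Theorem 3 fails for the three-leaf JC triangle (Currie et al. 2026). It can also fail when a triangle is adjacent to another cycle.

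**Proposition 1.** *Let $N$ have exactly two cycles: a cycle $C$ with hybrid side $\{x,y\}$, and a triangle $T$ with hybrid side $\{x\}$ and ordinary side $\{y\}$. Let $N'$ be obtained by exchanging $x$ and $y$. Under the JC constraints, a nonempty open set of parameters on $N$ gives distributions that are also generated by $N'$.*

*Proof.* Each edge now has a single nontrivial eigenvalue. Let $\beta$ belong to the pendant edge at $y$, and $b$ to the non-reticulation edge of $T$. Let $\xi_i$ be the product of the eigenvalues on $e^i_T$ and on the pendant edge at $x$, where $e^0_T$ starts at the neighbour of $y$. Let $\lambda^0,\lambda^1$ be the reduced parameters of $C$. Put $d_i=\mathbb P(\sigma_T=0\mid\sigma_C=i)$ and $d=\delta_Cd_0+(1-\delta_C)d_1$.

By (2), these parameters enter the distribution only through the seven numbers
$$\begin{aligned}F_i&=\lambda^i\bigl(d_i\xi_0b+(1-d_i)\xi_1\bigr),&H_i&=\lambda^i\beta b,\\ J_i&=\lambda^i\beta b\bigl(d_i\xi_0+(1-d_i)\xi_1\bigr),&V&=\beta\bigl(d\xi_0+(1-d)\xi_1b\bigr),\end{aligned}$$
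where $i\in\{0,1\}$. Exchanging $x$ and $y$ exchanges $F_i$ with $H_i$ and fixes the other numbers.

Fix $\xi_1<\xi_0$. Where $d_0\ne d_1$, the map from $(d_0,d_1,\beta,b,\delta_C,\lambda^0,\lambda^1)$ to the seven numbers has a smooth inverse. The ratios $J_i/H_i$ give $d_i$. The ratios $F_i/H_i$ then give two independent linear equations for $1/\beta$ and $1/(\beta b)$. Finally, $V$ gives $\delta_C$, and $H_i$ gives $\lambda^i$.

At $\beta=\xi_0$ and $b=\xi_1/\xi_0$, we have $F_i=H_i$. The image therefore contains a nonempty open set that is invariant under the exchange. Its preimage in the full parameter space is the required set. ∎

## 7 Discussion

For triangle-free level-1 networks under the continuous-time JC, K2P and K3P constraints, independence of the reticulations is not needed to identify the network. It is, in fact, the only obstruction to identifying the inheritance probabilities. The data determine the ratios between the joint probabilities of the switches and the products of their marginals. Under independence these ratios all equal $1$. Any dependence involving a switch gives the linear equation (5) for its marginal.

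Our results concern exact distributions. The denominator in (5) tends to zero as a switch approaches independence, so weak dependence will presumably require long alignments. We have also assumed that all sites share the same transition matrices. Features of a genome that correlate the switches may affect substitution rates as well, and we have not shown that the two effects can be separated.

Two structural cases remain open. The first is that of triangles adjacent to other cycles. We do not know whether the ambiguity of Proposition 1 persists with a third reticulation, or for generic Kimura parameters. The second is that of parallel edges, which we have excluded. Gross et al. (2021) replace a pair of parallel edges by one edge carrying their average, and this step uses the independence of the switch. A dependent switch on such a pair may leave a trace in the data.
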